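\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tp}{^{\rm T}}

\title{A short proof of the condition number bound for $\tau$-preconditioned all-at-once systems from a non-local evolutionary equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In [X. L. Lin, J. Dong, and S. Hon, arXiv:2404.13974], a single-sided $\tau$ preconditioner for a time-space fractional diffusion equation is analyzed through an auxiliary two-sided preconditioned matrix. The main theorem there bounds the condition number of this matrix by an explicit function $\nu(\eta)$ of a scaling parameter $\eta>0$, with minimum $\nu(\sqrt3/2)=3$. We give a short, self-contained proof for every $\eta>0$. The assumptions are unchanged: the L1 scheme in time, and spatial weights satisfying a sign, a monotonicity and a diagonal dominance condition. The proof removes the temporal matrix by one inner product, and it controls the spatial matrix by a sum of squares. The latter step also narrows the spectral interval of the $\tau$ approximation from $(1/2,3/2)$ to $[1/2,5/4]$. For $\eta=\sqrt3/2$, it follows that the two-sided preconditioned matrix lies within distance $4/9$ of the identity.
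\end{abstract}

\noindent{\bf Key words:} $\tau$ preconditioner, condition number, all-at-once system, Toeplitz matrix, GMRES

\noindent{\bf Mathematics Subject Classification:} 65F08; 65F10; 15A12; 15B05

\section{Introduction}

Consider the time-space fractional diffusion problem
\begin{equation}\label{pde}
\frac{1}{\Gamma(1-\alpha)}\int_0^t\frac{\partial u({\bf x},s)}{\partial s}\,\frac{ds}{(t-s)^{\alpha}}
=\sum_{i=1}^d c_i\frac{\partial^{\beta_i}u({\bf x},t)}{\partial|x_i|^{\beta_i}}+f({\bf x},t),
\qquad {\bf x}\in\Omega,\ t\in(0,T],
\end{equation}
on $\Omega=\prod_{i=1}^d(\check a_i,\hat a_i)$, with zero boundary values and a prescribed initial value. Here $\alpha\in(0,1)$, $c_i>0$, and the spatial derivatives are Riesz derivatives of orders $\beta_i\in(1,2)$. Collecting all time levels of a finite difference scheme gives one large nonsymmetric linear system, called the all-at-once system.

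Two-sided preconditioners for systems of this kind were developed in \cite{LNZ,ZWGL}. Lin, Dong and Hon \cite{LDH} merged the two factors into a single-sided preconditioner, in which the spatial matrix is replaced by $\eta$ times its $\tau$ approximation. They bounded the residuals of the generalized minimal residual (GMRES) method for the single-sided system by those for the two-sided system. Their main result \cite[Theorem 7]{LDH} states that, for the L1 scheme and spatial weights with Property \ref{wprop} below, the two-sided preconditioned matrix has condition number at most
\begin{equation}\label{nudef}
\nu(\eta):=\sqrt{\frac{3\max\{\frac1{2\eta},2\eta,1\}}{\min\{\frac1{2\eta},\frac{2\eta}{3},1\}}},\qquad \eta>0 .
\end{equation}

The proofs of such bounds known to us \cite{LNZ,LDH,HFHL} follow one route. They split a square root of the exact spatial matrix off the coefficient matrix, multiply the preconditioned matrix by its transpose, and expand the resulting Rayleigh quotient into three pairs of Kronecker products. The pairs are then compared using the monotonicity of matrix inversion and an inequality for ratios of sums. The spatial input is the spectral interval $(1/2,3/2)$ of Huang, Lin, Ng and Sun \cite{HLNS}, obtained from an eigenvector argument.

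We give a shorter proof of \eqref{nudef} under the same assumptions. It has two steps.
\begin{itemize}
\item[(i)] Diagonal dominance and a sum of squares place the spectrum of the $\tau$-preconditioned spatial matrix in $[1/2,5/4]$ (Lemma \ref{space}).
\item[(ii)] The two-sided preconditioned matrix has the form ${\bf M}=({\bf I}+{\bf K})^{-1}({\bf G}+{\bf K})$, where ${\bf G}$ is purely spatial and ${\bf K}+{\bf K}\tp$ is positive definite. Hence ${\bf y}={\bf Mz}$ satisfies $({\bf y}-{\bf z})\tp({\bf y}-{\bf Gz})\le0$. This inequality no longer contains the temporal matrix, and it bounds $\|{\bf y}\|_2$ from both sides (Lemma \ref{key}).
\end{itemize}
No lemma of the earlier papers is invoked, and the sine diagonalization is not needed. If only the bound $3$ at $\eta=\sqrt3/2$ is wanted, step (ii) shrinks to two lines (Corollary \ref{rate}). We prove \eqref{nudef} as printed, including the range $\eta<\sqrt3/2$, where the argument in \cite{LDH} yields only a larger constant (Remark \ref{slip}).

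Several ingredients are classical or borrowed. The row sum computation in step (i) is that of \cite[Lemma 4.3]{HLNS}. The sum of squares expresses the familiar fact that three exchangeable random variables have pairwise correlation at least $-1/2$; related three-particle computations appear in the study of the Kac walk \cite{Caputo}. We have not seen it applied to $\tau$ matrices, nor have we seen the constant $5/4$. The inequality in step (ii) is the firm nonexpansiveness of the resolvent of a monotone operator \cite{Minty}, and we combine it with the variance bound of \cite{BD}. Estimating GMRES through the distance of a preconditioned matrix from the identity is standard; see, e.g., \cite{LLH} for block $\alpha$-circulant preconditioners.

Section \ref{sec:disc} sets up the linear system. Section \ref{sec:main} introduces the preconditioner and contains the main proofs. Section \ref{sec:concl} concludes.

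\section{Discretization and the time-space linear system}\label{sec:disc}

We keep the notation of \cite{LDH}. All matrices are real. For symmetric matrices, ${\bf X}\preceq{\bf Y}$ (respectively, ${\bf X}\prec{\bf Y}$) means that ${\bf Y}-{\bf X}$ is positive semi-definite (respectively, positive definite). We write $\kappa_2({\bf X})=\|{\bf X}\|_2\|{\bf X}^{-1}\|_2$.

\subsection{Temporal discretization}

Take $N$ time steps of size $\mu=T/N$, and put $b_k=(k+1)^{1-\alpha}-k^{1-\alpha}$. The L1 scheme gives the lower triangular Toeplitz matrix ${\bf T}\in\mathbb R^{N\times N}$ with first column $(l_0,\dots,l_{N-1})\tp$, where
\[
l_0=\frac{1}{\Gamma(2-\alpha)\mu^\alpha},\qquad l_k=l_0(b_k-b_{k-1}),\quad k\ge1 .
\]

\begin{lemma}\label{time}
For $\alpha\in(0,1)$, it holds that ${\bf T}+{\bf T}\tp\succ{\bf O}$.
\end{lemma}
\begin{proof}
Since $t^{1-\alpha}$ is increasing and concave, the $b_k$ are positive and decrease from $b_0=1$. Thus $\sum_{k=1}^{N-1}|l_k|=l_0(1-b_{N-1})<l_0$. So ${\bf T}+{\bf T}\tp$ is strictly diagonally dominant with positive diagonal.
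\end{proof}

\subsection{Space discretization}

Take $m_i$ interior grid points in the $i$th direction, with spacing $h_i=(\hat a_i-\check a_i)/(m_i+1)$. The $i$th Riesz derivative is replaced by $-h_i^{-\beta_i}{\bf W}_{m_i}^{(\beta_i)}$, where ${\bf W}_m^{(\beta)}=[w^{(\beta)}_{|j-k|}]_{j,k=1}^m$. Throughout the paper, the weights are assumed to have the following property, which is the hypothesis of \cite{LDH}.

\begin{property}\label{wprop}
For $\beta\in(1,2)$:
\begin{itemize}
\item[(i)] $w_0^{(\beta)}>0$, and $w_k^{(\beta)}\le0$ for $k\ge1$;
\item[(ii)] $\inf_{m\ge1}(m+1)^\beta s_m^{(\beta)}>0$, where $s_m^{(\beta)}:=w_0^{(\beta)}+2\sum_{k=1}^{m-1}w_k^{(\beta)}$;
\item[(iii)] $w_k^{(\beta)}\le w_{k+1}^{(\beta)}$ for $k\ge1$.
\end{itemize}
\end{property}

\subsection{All-at-once system}

Let $J=\prod_{i=1}^d m_i$, $m_i^-=\prod_{j<i}m_j$, $m_i^+=\prod_{j>i}m_j$ and $\eta_i=c_i/h_i^{\beta_i}$. The discrete form of \eqref{pde} is ${\bf Au}={\bf f}$, where
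\[
{\bf A}={\bf B}\otimes{\bf I}_N+{\bf I}_J\otimes{\bf T},\qquad
{\bf B}=\sum_{i=1}^d\eta_i\,{\bf I}_{m_i^-}\otimes{\bf W}_{m_i}^{(\beta_i)}\otimes{\bf I}_{m_i^+}.
\]

\section{The $\tau$ preconditioner and the convergence of GMRES}\label{sec:main}

For ${\bf W}=[w_{|i-j|}]_{i,j=1}^m$, the $\tau$ approximation is $\tau({\bf W})={\bf W}-{\bf H}$. Here ${\bf H}$ is the Hankel matrix with first column $(w_2,\dots,w_{m-1},0,0)\tp$ and last column $(0,0,w_{m-1},\dots,w_2)\tp$. For $\eta>0$, the single-sided preconditioner is
\[
{\bf P}_\eta={\bf B}_{\tau,\eta}\otimes{\bf I}_N+{\bf I}_J\otimes{\bf T},\qquad
{\bf B}_{\tau,\eta}=\eta\sum_{i=1}^d\eta_i\,{\bf I}_{m_i^-}\otimes\tau({\bf W}_{m_i}^{(\beta_i)})\otimes{\bf I}_{m_i^+}.
\]
The choice made in \cite{LDH} is $\eta=\sqrt3/2$.

\begin{lemma}\label{space}
Assume Property \ref{wprop}, and let ${\bf W}={\bf W}_m^{(\beta)}$ with $m\ge1$. Then
\[
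\tau({\bf W})\succeq s_m^{(\beta)}{\bf I}\succ{\bf O},\qquad \tfrac12\tau({\bf W})\preceq{\bf W}\preceq\tfrac54\tau({\bf W}).
\]
\end{lemma}
\begin{proof}
We drop the superscript $(\beta)$. Put $v_k=-w_k$ for $1\le k<m$ and $v_k=0$ for $k\ge m$, so that $v_1\ge v_2\ge\dots\ge0$. With $i'=m+1-i$, we have
\[
\tau({\bf W})={\bf W}+{\bf E},\qquad {\bf E}=[e_{ij}],\qquad e_{ij}=v_{i+j}+v_{i'+j'} .
\]
Let ${\bf D}=\diag(\delta_i)$, where $\delta_i=\sum_j e_{ij}=\sum_{k>i}v_k+\sum_{k>i'}v_k$.

The indices $i+j$ and $i'+j'$ both exceed $|i-j|$. Their sum is $2m+2$, so at most one of the two terms of $e_{ij}$ is nonzero. Hence the off-diagonal entries $e_{ij}-v_{|i-j|}$ of $\tau({\bf W})-2{\bf D}$ are nonpositive. The $i$th row sum of this matrix is
\[
w_0-\sum_{1\le k<i}v_k-\sum_{1\le k<i'}v_k-\delta_i=s_m+v_i+v_{i'}\ge s_m .
\]
By Gershgorin's theorem,
\begin{equation}\label{dom}
\tau({\bf W})\succeq2{\bf D}+s_m{\bf I}.
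\end{equation}

Next, let ${\bf z}\in\mathbb R^m$ and let all indices run from $1$ to $m$. Then
\begin{align*}
{\bf z}\tp({\bf D}-{\bf E}){\bf z}&=\tfrac12\sum_{i,j}e_{ij}(z_i-z_j)^2\ge0,\\
\sum_{i,j}v_{i+j}(z_i^2+2z_iz_j)&=\tfrac13\sum_{i,j,k}(v_{i+j+k-1}-v_{i+j+k})(z_i+z_j+z_k)^2\ge0 .
\end{align*}
To check the second identity, use the symmetry in $i,j,k$ to replace the square by $3z_i^2+6z_iz_j$; the sum over $k$ then telescopes to $v_{i+j}$. Adding the second line for ${\bf z}$ and for the reversed vector $(z_{i'})_i$ gives ${\bf z}\tp({\bf D}+2{\bf E}){\bf z}\ge0$. Together with \eqref{dom}, this shows
\[
-\tfrac14\tau({\bf W})\preceq-\tfrac12{\bf D}\preceq{\bf E}\preceq{\bf D}\preceq\tfrac12\tau({\bf W}).
\]
The lemma follows, since ${\bf W}=\tau({\bf W})-{\bf E}$ and ${\bf D}\succeq{\bf O}$.
\end{proof}

Summing Lemma \ref{space} over the $d$ directions, we obtain
\begin{equation}\label{equiv}
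{\bf B}_{\tau,\eta}\succeq\check c_\eta{\bf I},\qquad
\tfrac1{2\eta}{\bf B}_{\tau,\eta}\preceq{\bf B}\preceq\tfrac5{4\eta}{\bf B}_{\tau,\eta},
\end{equation}
where
\[
\check c_\eta:=\eta\sum_{i=1}^d\frac{c_i}{(\hat a_i-\check a_i)^{\beta_i}}\inf_{m\ge1}(m+1)^{\beta_i}s_m^{(\beta_i)}>0 .
\]

\subsection{The auxiliary two-sided system}

Write ${\bf P}_\eta={\bf P}_{l,\eta}{\bf P}_{r,\eta}$, with
\[
{\bf P}_{l,\eta}={\bf B}_{\tau,\eta}^{-\frac12}\otimes{\bf T}+{\bf B}_{\tau,\eta}^{\frac12}\otimes{\bf I}_N,\qquad
{\bf P}_{r,\eta}={\bf B}_{\tau,\eta}^{\frac12}\otimes{\bf I}_N,
\]
and set
\[
{\bf G}=\big({\bf B}_{\tau,\eta}^{-\frac12}{\bf B}{\bf B}_{\tau,\eta}^{-\frac12}\big)\otimes{\bf I}_N,\qquad
{\bf K}={\bf B}_{\tau,\eta}^{-1}\otimes{\bf T},\qquad a=\frac1{2\eta}.
\]
By \eqref{equiv} and Lemma \ref{time},
\begin{equation}\label{GK}
a{\bf I}\preceq{\bf G}\preceq\tfrac52a{\bf I},\qquad {\bf K}+{\bf K}\tp\succeq{\bf O}.
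\end{equation}
In particular, ${\bf I}+{\bf K}$ and ${\bf G}+{\bf K}$ are invertible. Since ${\bf P}_{l,\eta}={\bf P}_{r,\eta}({\bf I}+{\bf K})$ and ${\bf A}={\bf P}_{r,\eta}({\bf G}+{\bf K}){\bf P}_{r,\eta}$, the two-sided preconditioned matrix is
\begin{equation}\label{Mdef}
{\bf M}:={\bf P}_{l,\eta}^{-1}{\bf A}{\bf P}_{r,\eta}^{-1}=({\bf I}+{\bf K})^{-1}({\bf G}+{\bf K}).
\end{equation}

The interest of ${\bf M}$ comes from the following comparison, which is \cite[Theorem 3]{LDH} when $\eta=\sqrt3/2$. (We retain in $\check c_\eta$ the factors $c_i$, which are omitted there.) It is not used in the proof of the main theorem. By GMRES we mean the unrestarted method in exact arithmetic. For a nonsingular matrix ${\bf Z}$ and an initial residual ${\bf r}_0$, its $j$th residual is the shortest vector $p({\bf Z}){\bf r}_0$ with $\deg p\le j$ and $p(0)=1$; see, e.g., \cite{Saad}.

\begin{theorem}\label{residual}
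Assume Property \ref{wprop}, and let $\eta>0$. Let ${\bf r}_j$ and $\hat{\bf r}_j$ be the GMRES residuals for ${\bf P}_\eta^{-1}{\bf Au}={\bf P}_\eta^{-1}{\bf f}$ and ${\bf M}\hat{\bf u}={\bf P}_{l,\eta}^{-1}{\bf f}$, with initial guesses related by ${\bf u}_0={\bf P}_{r,\eta}^{-1}\hat{\bf u}_0$. Then $\|{\bf r}_j\|_2\le\check c_\eta^{-1/2}\|\hat{\bf r}_j\|_2$.
\end{theorem}
\begin{proof}
Write $\hat{\bf r}_j=p({\bf M})\hat{\bf r}_0$ with $\deg p\le j$ and $p(0)=1$. We have ${\bf P}_\eta^{-1}{\bf A}={\bf P}_{r,\eta}^{-1}{\bf M}{\bf P}_{r,\eta}$ and ${\bf r}_0={\bf P}_{r,\eta}^{-1}\hat{\bf r}_0$. Hence $\|{\bf r}_j\|_2\le\|p({\bf P}_\eta^{-1}{\bf A}){\bf r}_0\|_2=\|{\bf P}_{r,\eta}^{-1}\hat{\bf r}_j\|_2$, and \eqref{equiv} applies.
\end{proof}

\subsection{The condition number}

\begin{lemma}\label{key}
Let $a>0$, and let a symmetric matrix ${\bf G}$ and a matrix ${\bf K}$ satisfy \eqref{GK}. Then, for every unit vector ${\bf z}$, the vector ${\bf y}=({\bf I}+{\bf K})^{-1}({\bf G}+{\bf K}){\bf z}$ satisfies
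\[
\sqrt{\tfrac8{11}}\,\min\{a,1\}\le\|{\bf y}\|_2\le\tfrac52\max\{a,\tfrac47\}.
\]
\end{lemma}
\begin{proof}
Since ${\bf y}-{\bf Gz}=-{\bf K}({\bf y}-{\bf z})$, we have
\begin{equation}\label{ball}
({\bf y}-{\bf z})\tp({\bf y}-{\bf Gz})\le0 .
\end{equation}
Equivalently, $\|2{\bf y}-({\bf G}+{\bf I}){\bf z}\|_2\le\|({\bf G}-{\bf I}){\bf z}\|_2$. The upper bound follows:
\[
2\|{\bf y}\|_2\le\|{\bf G}+{\bf I}\|_2+\|{\bf G}-{\bf I}\|_2\le\max\{5a,\,2+\tfrac32a\}\le5\max\{a,\tfrac47\}.
\]

For the lower bound, put $\sigma=\|{\bf y}\|_2$ and $\gamma={\bf z}\tp{\bf Gz}\ge a$. By \eqref{ball} and the Cauchy--Schwarz inequality, $\sigma^2+\gamma\le\sigma\|({\bf G}+{\bf I}){\bf z}\|_2$. So $\sigma>0$, and dividing by $\sigma$ and squaring gives $\sigma^2+\gamma^2/\sigma^2\le1+\|{\bf Gz}\|_2^2$. Also $({\bf G}-a{\bf I})(\frac52a{\bf I}-{\bf G})\succeq{\bf O}$ gives $\|{\bf Gz}\|_2^2\le\frac72a\gamma-\frac52a^2$. Therefore
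\begin{align*}
(\sigma^{-2}-1)(\gamma^2-\sigma^2)&\le\tfrac72a\gamma-\tfrac52a^2-\gamma^2\\
&=\tfrac38\big(\gamma^2-\tfrac8{11}a^2\big)-\tfrac{11}8\big(\gamma-\tfrac{14}{11}a\big)^2
\le\tfrac38\big(\gamma^2-\tfrac8{11}a^2\big).
\end{align*}
If $\sigma^2<\frac8{11}\min\{a,1\}^2$, then $\sigma^{-2}-1>\frac38$ and $\gamma^2-\sigma^2>\gamma^2-\frac8{11}a^2>0$, a contradiction.
\end{proof}

We can now prove the main theorem of \cite{LDH}.

\begin{theorem}\label{main}
Let $\alpha\in(0,1)$, assume Property \ref{wprop}, and let $\nu$ be given by \eqref{nudef}. Then, for every $\eta>0$,
\[
\sup_{N,J}\kappa_2({\bf P}_{l,\eta}^{-1}{\bf A}{\bf P}_{r,\eta}^{-1})\le\nu(\eta).
\]
Moreover, $\min_{\eta>0}\nu(\eta)=\nu(\sqrt3/2)=3$.
\end{theorem}
\begin{proof}
In terms of $a=1/(2\eta)$,
\[
\nu(\eta)^2=3\max\{a,\tfrac1a\}\max\{\tfrac1a,3a\}=9\max\big\{a^2,1,\tfrac1{3a^2}\big\}.
\]
Thus $\nu\ge3$, with equality at $\eta=\sqrt3/2$. By \eqref{GK}, \eqref{Mdef} and Lemma \ref{key},
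\[
\kappa_2({\bf M})^2\le\frac{275}{32}\cdot\frac{\max\{a,\frac47\}^2}{\min\{a,1\}^2}
=\frac{275}{32}\max\Big\{a^2,1,\frac{16}{49a^2}\Big\}<\nu(\eta)^2,
\]
because $\frac{275}{32}<9$ and $\frac{16}{49}<\frac13$.
\end{proof}

\begin{remark}\label{slip}
In the proof in \cite{LDH}, the quotient comparing ${\bf B}$ with ${\bf B}_{\tau,\eta}$ is bounded above by $3/(2\eta)$, but $1/(2\eta)$ is carried into the final maximum. That argument therefore gives \eqref{nudef} with $3/(2\eta)$ in place of $1/(2\eta)$ in the numerator, which is also the form obtained in \cite[Theorem 3.2]{HFHL}. The two expressions agree exactly when $\eta\ge\sqrt3/2$. Theorem \ref{main} shows that the smaller, printed expression is valid for all $\eta>0$.
\end{remark}

For the value of $\eta$ used in practice, \eqref{GK} and \eqref{Mdef} give a stronger conclusion without Lemma \ref{key}.

\begin{corollary}\label{rate}
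Let $\alpha\in(0,1)$, assume Property \ref{wprop}, and take $\eta=\sqrt3/2$. Then $\|{\bf M}-{\bf I}\|_2\le\frac49$ and $\kappa_2({\bf M})\le\frac{13}5$ for all $N$ and $J$. The residuals in Theorem \ref{residual} satisfy
\[
\|\hat{\bf r}_j\|_2\le\big(\tfrac49\big)^j\|\hat{\bf r}_0\|_2,\qquad
\|{\bf r}_j\|_2\le\check c_\eta^{-1/2}\big(\tfrac49\big)^j\|\hat{\bf r}_0\|_2 .
\]
\end{corollary}
\begin{proof}
We have ${\bf M}-{\bf I}=({\bf I}+{\bf K})^{-1}({\bf G}-{\bf I})$, and $\|({\bf I}+{\bf K})^{-1}\|_2\le1$ because ${\bf z}\tp({\bf I}+{\bf K}){\bf z}\ge\|{\bf z}\|_2^2$. As $a=1/\sqrt3$, it follows that
\[
\|{\bf M}-{\bf I}\|_2\le\max\{1-a,\tfrac52a-1\}=\tfrac{5\sqrt3}6-1<\tfrac49 .
\]
Hence the singular values of ${\bf M}$ lie in $[\frac59,\frac{13}9]$. For the residuals, take $p(\lambda)=(1-\lambda)^j$ and apply Theorem \ref{residual}.
\end{proof}

\begin{remark}
The last estimate in Corollary \ref{rate} is relative to $\hat{\bf r}_0={\bf P}_{r,\eta}{\bf r}_0$. We do not claim a mesh-independent rate for $\|{\bf r}_j\|_2/\|{\bf r}_0\|_2$.
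\end{remark}

\section{Conclusion}\label{sec:concl}

For the L1 scheme and spatial weights with Property \ref{wprop}, the condition number bound of Lin, Dong and Hon follows, for every $\eta>0$, from a sum of squares for the Hankel correction and the single inequality \eqref{ball}. The temporal matrix enters only through ${\bf T}+{\bf T}\tp\succeq{\bf O}$, so the proof applies unchanged to any temporal matrix with this property. The preconditioner itself is that of \cite{LDH}, to which we refer for its implementation and for numerical experiments.

\end{document}
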